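# Large Population Limits of Entropy Rates of Multidimensional Moran Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large population limits of the entropy rate of the frequency-dependent Moran process with a positive integer game matrix and a fixed rational probability of uniform mutation. As the number of types, the game and the mutation probability vary, these limits are exactly the positive real numbers that are limits of computable sequences of rationals. The limit need not exist. For a single game, the entropy rate can be nearly zero at infinitely many population sizes and nearly maximal at infinitely many others, so the stationary distributions do not converge. For a suitable fixed number of types and mutation probability, no algorithm decides whether large populations have low or high entropy rate, even given that the limit exists. The games we construct are finely tuned, have very many types, and use a small mutation probability.

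## 1. Introduction

The entropy rate of the Moran process measures the long-run variation produced jointly by selection, mutation and drift. Harper introduced it for two types [2] and then for any number $n$ of types [1]. He gave the upper bound $\frac{2n-1}{n}\log n$, which the neutral landscape approaches as the population size $N$ grows with the mutation probability fixed. He also proposed the entropy rate as an invariant of evolutionary processes, with small values indicating fixation and large values indicating coexistence. Beyond the neutral case his analysis meets a familiar obstacle. With more than two types the process is generally not reversible, and there is no closed form for its stationary distribution (see [3] for weak selection, and [4] for a recent account of reversibility).

In this paper we ask what the invariant becomes in a large population when the game is arbitrary. For integer games and rational mutation probabilities, the entropy rates at successive population sizes form a computable sequence, bounded away from zero and infinity. We show that this is the only restriction on their lower and upper limits. In particular, the large population limit can fail to exist, and it can exist and be uncomputable. Nor can any algorithm determine, in general, which types are abundant in a large population. This is the question of stochastic stability [5], here with population size as the small-noise parameter.

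The closest results concern infinite lattices. Hochman and Meyerovitch characterized the entropies of multidimensional shifts of finite type by a computability condition [6]. Gibbs measures can fail to converge at zero temperature [7, 8], and their accumulation sets have been described in terms of computability [9]. Marsan and Sablik obtained such a description for noisy cellular automata [10]. We share with them the idea of a computation that is restarted repeatedly and runs longer as the noise decreases. A well-mixed population, however, has no spatial memory. Its state is a finite list of frequencies, and mutation keeps every type present in large numbers.

In finite dimensions, deterministic replicator dynamics can simulate a universal machine from prepared initial states [11], their basin probabilities can be uncomputable [12], and Lyapunov stability of polynomial vector fields is undecidable [13]. These results do not address a stationary distribution, which forgets the initial state. Noise of a fixed size in fact tends to restore computability [14]. We know of no earlier nonconvergence or uncomputability theorem for the large population limit of the Moran process with a fixed matrix game.

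The mechanism is as follows. Our games have a closed curve of equilibria that attracts so weakly that drift holds the population at distance about $N^{-\gamma}$ from it, for a small $\gamma>0$. This displacement is far larger than the short-term noise, and selection uses it as the working space of a counter machine. The machine runs for about $N^{2\gamma}$ steps, resets, and runs again. Its output steers the population along the curve, and the position on the curve determines the entropy rate.

## 2. Preliminaries

### 2.1. The Moran Process with Mutation

Let $x$ be the vector of type frequencies, $A$ a matrix with positive entries, $f=Ax$ the fitness landscape and $\bar f=x\cdot Ax$ the mean fitness. An offspring mutates with probability $\mu\in(0,\frac{n-1}{n})$, to a uniformly chosen other type. Put $c=\mu/(n-1)$ and $u=nc$. The offspring has type $i$ with probability
$$p_i(x)=(1-u)\frac{x_if_i}{\bar f}+c,$$
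and the process moves from $x$ to $x+(\mathbf e_i-\mathbf e_j)/N$ with probability $p_i(x)x_j$ for $i\ne j$. Scaling $A$ does not change the process, so rational games and integer games are equivalent.

Counting $N$ steps as one unit of time, the mean velocity is $b(x)=p(x)-x$. Since $b_i\ge c-x_i$, every orbit of $b$ enters the region $\{\min x_i>c/2\}$ and stays there. If $A$ is symmetric, then $b$ is the gradient of
$$\Phi=\tfrac{1-u}{2}\log\bar f+c\sum_i\log x_i \tag{1}$$
in the Shahshahani metric $\sum dx_i^2/x_i$, as observed by Hofbauer [15]. Gradients and normal directions on the simplex and its submanifolds refer to this metric.

### 2.2. Stationary Distributions

The process is irreducible. Write $\pi_N$ for its stationary distribution. We need a version of the standard comparison between the costs of entering and leaving an attractor [16, 17].

**Lemma 1.** *Let $Z$ be a compact asymptotically stable invariant set of $b$, let $U$ be a neighborhood of $Z$, and let $\mathcal K$ be compact. Suppose that for each $\varepsilon>0$, every point of $\mathcal K$ can be led into the basin of $Z$ by finitely many forward orbit segments and jumps, with the jumps lying in $\{\min x_i>c/2\}$ and having total length less than $\varepsilon$. Then for all games sufficiently close to $A$, $\pi_N(\mathcal K\setminus U)$ is exponentially small in $N$.*

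*Proof.* Take a smooth Lyapunov function $V$ that vanishes on $Z$ and is positive and strictly decreasing elsewhere in the basin [18]. Choose $\alpha>0$ with $\{V\le3\alpha\}$ a compact subset of $U$. Let $E_1=\{V\le\alpha\}$, and let $E_2$ be the complement of $\{V<3\alpha\}$.

For a small fixed $\lambda>0$ and all nearby games, $\exp(\lambda NV)$ is a supermartingale between $E_1$ and $E_2$. So from $E_1$, the process reaches $E_2$ before returning to $E_1$ with probability at most $\exp(-\lambda\alpha N)$. Label each time by whichever of the two sets was visited last. In stationarity the two kinds of label switch are equally likely. Hence a switch from $E_2$ to $E_1$ has probability at most $\exp(-\lambda\alpha N)$ per step.

Over bounded times the process follows orbits of $b$ with probability tending to one, uniformly in the starting point [19]. A jump of length $\varepsilon$ can be made by $O(\varepsilon N)$ prescribed moves, each of probability at least $c^2/4$. By compactness there is therefore a $T$ such that, for all nearby games, the process reaches $E_1$ from any state of $\mathcal K$ within $TN$ steps with probability at least $\exp(-C\varepsilon N)$. Here $C$ does not depend on $\varepsilon$. Thus
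$$\pi_N(\mathcal K\cap E_2)\le TN\exp((C\varepsilon-\lambda\alpha)N).$$
Choose $\varepsilon<\lambda\alpha/C$. ∎

### 2.3. Entropy Rate

The entropy rate $H_N$ is the $\pi_N$-average of the Shannon entropy of the transition probabilities out of a state. This transition entropy is a positive continuous function on the simplex that does not depend on $N$. At a rest point of $b$ we have $p=x$, and it equals
$$h(x)=-2\sum_i x_i(1-x_i)\log x_i-|x|^2\log|x|^2 .$$
For $x_i>x_j>0$, differentiation gives
$$\tfrac12(\partial_jh-\partial_ih)=(1-2x_j)\log\frac{x_i}{x_j}+(x_i-x_j)\log\frac{|x|^2}{x_i^2}>0. \tag{2}$$

A real number is *limit-computable* if it is the limit of a computable sequence of rationals, with no requirement on the rate of convergence. We identify programs with nonnegative integers.

## 3. Entropy Rates for Large Populations

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Let $m\ge2$, let $n=2m+n_0$, and let $I$ be a compact subinterval of $(0,\frac{2m-1}{m}\log m)$. For every sufficiently small rational $\mu>0$ there are rational $n\times n$ matrices $A$ and $B$ such that:*

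1. *$A_e=A+B/(e+1)$ has positive entries for every integer $e\ge0$.*
2. *From a program for any computable sequence of rationals $\alpha_j\in I$, one can compute an $e$ for which the Moran process with game $A_e$ satisfies*
$$\liminf_{N\to\infty}H_N=\liminf_{j\to\infty}\alpha_j,\qquad \limsup_{N\to\infty}H_N=\limsup_{j\to\infty}\alpha_j .$$

The proof occupies this section. We build a polynomial vector field that computes (3.1), place it in a game (3.2 and 3.3), show that drift sets it running (3.4), and read off the entropy rate (3.5).

### 3.1. A Computation That Resets Itself

A counter machine has a finite control and finitely many nonnegative integer counters. At each step it tests the counters for zero, changes its control state, and changes each counter by at most one. Such machines can run any program [20]. We write a configuration as an integer vector $K$, with the control state as one coordinate, and define its output by
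$$\operatorname{out}(K)=\frac{K_1^2}{1+K_1^2+K_2^2}.$$
Call $e$ *admissible* if it is a program for a sequence of rationals $\gamma_j\in[0,1]$.

**Lemma 2.** *There is a counter machine, started with $e$ in one counter, with the following property for admissible $e$. There is a sequence $q_i\in[0,1]$ with $q_{i+1}-q_i\to0$, and with the same lower and upper limits as $\gamma_j$, such that the configurations $K(t)$ satisfy*
$$\operatorname{out}(K(t))=q_{\lfloor\log_2t\rfloor}+o(1),\qquad K_1(t)+K_2(t)\to\infty .$$

*Proof.* In stage $j$, compute $\gamma_j$ using counters other than the first two. Then repeatedly increment $K_1$ if the output is below $\gamma_j$, and $K_2$ otherwise, until $K_1+K_2\ge j$ and the output is within $1/j$ of $\gamma_j$.

An increment changes the output by $O(1/(1+K_1+K_2))$. So each stage ends, and during stage $j$ the output stays within $o(1)$ of the interval between $\gamma_{j-1}$ and $\gamma_j$. Let $q_i$ be the output after $i$ steps.

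Now slow the machine down by inserting, after step $i$, a loop that doubles an extra counter from $2^i$ to $2^{i+1}$. By time $t$ the new machine has executed $\log_2t+O(1)$ of the original steps. ∎

We next run this machine near the origin of a polynomial vector field. Write $v=(w,r,z)\in\mathbb R^{n_1}$, with $w\in\mathbb R^2$ and $r\in\mathbb R$, and put $\epsilon=r^2+|z|^2$. The vector $w$ will be a clock and $z/r$ will be the memory.

**Proposition 3.** *There are integers $n_1$ and $a\ge100$, and polynomial vector fields $P_e=P^0+eP^1$ on $\mathbb R^{n_1}$, with rational coefficients and vanishing to second order at $0$, such that:*

1. *$P_e$ conserves $|w|^2$ and $\epsilon$.*
2. *Along $P_e$ we have $r\dot r\ge0$ wherever $|r|\le\epsilon^{20}$ and $\epsilon$ is sufficiently small, depending on $e$.*
3. *Let $e$ be admissible. Let $v:[0,T]\to\mathbb R^{n_1}$ be Lipschitz, and put $\epsilon_0=\epsilon(v(0))$. Suppose that*
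$$\epsilon_0\le|w(0)|\le1,\qquad |r(0)|\ge\epsilon_0^{63},\qquad T\ge\epsilon_0^{-a},\qquad T\,\|\dot v-P_e(v)\|_\infty\le\epsilon_0^{a}.$$
*Then as $\epsilon_0\to0$, uniformly over such curves, $|r(T)|\ge\epsilon_0^{64}$ and*
$$z(T)/r(T)=(q_{\lfloor\log_2(1/\epsilon_0)\rfloor},0,\dots,0)+o(1).$$

*Proof.* Constants may depend on $e$, but exponents will not.

*The machine.* We use two registers that are updated alternately, a device of Branicky [21] (see also [22]). Let $L$ be large and put $\chi(t)=1/(1+(Lt)^8)$. The machine obeys $K(t+1)=K(t)+\Delta(K(t))$, where $\Delta$ is an integer polynomial in finitely many indicators $\mathbf 1[K_i=l]$. Replacing each indicator by $\chi(K_i-l)$ gives a bounded rational map $\Delta_L$. It satisfies $\Delta_L(R)=\Delta(K)+O(L^{-8})$ whenever $|R-K|\le L^{-2}$.

For $\zeta=(\varphi_1,\varphi_2,R,R')$, let $F(\zeta)$ be the vector field
$$\dot\varphi_1=-\varphi_2,\qquad \dot\varphi_2=\varphi_1,$$
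$$\dot R=L^2\chi(\varphi_2)(R'-R),\qquad \dot R'=L^2\chi(\varphi_1)(R+\Delta_L(R)-R').$$
Put $\zeta^0=(1,1,K(0),K(0))$. Consider a curve that starts within $O(L^{-5})$ of $\zeta^0$ and solves this system with an error $O(L^{-5})$ in the velocity, for a time at most $4L$.

On $[j\pi,j\pi+\pi/2]$ we have $|\varphi_2|\ge1/2$, while $\int L^2\chi(\varphi_1)\ge L/C$. Suppose that $R(j\pi)$ is within $L^{-3}$ of $K(j)$. Then $R$ moves by $O(L^{-5})$ on this interval, and $R'$ ends within $O(L^{-5})$ of $R(j\pi)+\Delta(K(j))$. On the next interval of length $\pi/2$ the roles are exchanged, and $R'$ is copied into $R$.

Each machine step therefore adds $O(L^{-5})$ to the error. By induction, $|\zeta|=O(L)$, and on $[j\pi,(j+1)\pi]$ the register $R$ stays within $O(L^{-4})$ of the segment from $K(j)$ to $K(j+1)$.

*The reset.* Add a slow angle $\theta$ and an averaged output $\bar q$, and consider
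$$\dot\theta=L^{-1},\qquad \dot{\bar q}=L^{-2}(\operatorname{out}(R)-\bar q),$$
$$\dot\zeta=\frac{F(\zeta)}{1+L^{-10}|\zeta|^2}-L^{-6}\zeta+\Gamma\,(\zeta^0-\zeta),\qquad \Gamma=\frac{L^{14}}{1+(L^{14}\sin\theta)^{20}} . \tag{3}$$
The first term of $\dot\zeta$ is $O(L^7)$ everywhere. Allow errors $O(L^{-5})$ in all velocities, and initial values bounded by a fixed power of $L$. The damping term keeps $\zeta$ bounded by a fixed power of $L$.

Each passage through the window $|\sin\theta|\le L^{-13}$ takes time $O(L^{-12})$ and has $\int\Gamma\ge L/2$. During it,
$$\tfrac{d}{dt}|\zeta-\zeta^0|\le-\Gamma|\zeta-\zeta^0|+O(L^7).$$
So $\zeta$ leaves the window within $O(L^{-5})$ of $\zeta^0$. Between windows $\Gamma\le L^{-6}$, and thus $\dot\zeta=F(\zeta)+O(L^{-5})$ as long as $|\zeta|=O(L)$.

The machine therefore runs correctly for $(1+o(1))L$ steps between consecutive windows. By Lemma 2, the time average of $\operatorname{out}(R)$ over a run is $q_{\lfloor\log_2L\rfloor}+o(1)$. The variable $\bar q$ averages over about $L$ runs. At all times after $L^3$ we obtain
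$$\hat z:=(\bar q,\zeta/L^2)=(q_{\lfloor\log_2L\rfloor},0,\dots,0)+o(1). \tag{4}$$
The exact system (3) also satisfies $\hat z\cdot\dot{\hat z}\le CL^{12}|\hat z|-L^{-6}|\hat z|^2$, which is negative for $|\hat z|\ge L^{19}$.

*The polynomial field.* Set $L=1/\epsilon$, $\theta=\arg w$ and $\hat z=z/r$. Let $w$ rotate with angular speed $1/L$, and put
$$\dot r=-r\,\frac{\hat z\cdot\dot{\hat z}}{1+|\hat z|^2},\qquad \dot z=r\,\dot{\hat z}+\hat z\,\dot r,$$
with $\dot{\hat z}$ given by (3). This field conserves $|w|^2$ and $\epsilon$. It satisfies assertion 2, because $|r|\le\epsilon^{20}$ implies $|\hat z|\ge L^{19}$.

Its components are quotients of elements of $\mathbb Q[v,r^{-1},|w|^{-2},\epsilon^{-1}]$ by one element $W_0\ge1$ of this ring, and $W_0$ does not depend on $e$. Multiply the field by $W=(r^2|w|^2\epsilon)^lW_0$, with $l$ large, to get $P_e$. It is affine in $e$ because $\zeta^0$ is.

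For assertion 3, the total error over $[0,T]$ is at most $\epsilon_0^a$. Assertions 1 and 2 then show that $\epsilon$ and $|w|$ change by $O(\epsilon_0^a)$, and that $|r|\ge\epsilon_0^{64}$ throughout. In this region $W$, $1/W$, the change of variables, the right side of (3), and their first derivatives are bounded by $\epsilon_0^{-a_0}$, where $a_0$ does not depend on $a$.

Take $a$ large compared with $a_0$. In the time $\int W\,dt$, the curve solves (3) with the constant $L=1/\epsilon_0$ and error $O(L^{-5})$, for a time exceeding $L^3$. Now apply (4). ∎

### 3.2. A Game with a Sphere of Equilibria

Fix the absolute constants
$$k=30a,\qquad \Omega=\{-2k,\dots,2k\}^{n_1},\qquad n_0=2|\Omega|.$$

**Lemma 4.** *There is a rational $\beta\in(0,1)$ such that $\sigma(t)=\sqrt{(\beta+t)^2+4}$ has rational Taylor coefficients at $0$, those of order at most $2k$ are nonzero, and*
$$\psi(t):=\sum_{l=-k}^k(-1)^{l+1}\binom{2k}{k+l}\sigma(lt)\ge C^{-1}\min(t^{2k},1)\quad\text{for all real }t.$$

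*Proof.* Start from
$$\sqrt{t^2+4}-2=\frac1{2\sqrt\pi}\int_0^\infty(1-\exp(-st^2))\exp(-4s)s^{-3/2}\,ds .$$
Writing the Gaussian as a Fourier integral turns the right side into $\int(1-\cos t\lambda)\varrho(\lambda)\,d\lambda$ with $\varrho>0$. So for $\beta=0$,
$$\psi(t)=\int(2\sin(t\lambda/2))^{2k}\varrho(\lambda)\,d\lambda .$$
This satisfies the lower bound, by Fatou's lemma at zero and the Riemann–Lebesgue lemma at infinity.

Since $\psi$ is a difference of order $2k$, the function $\psi(t)/t^{2k}$ is jointly continuous in $(\beta,t)$. Also $\psi$ is Lipschitz in $\beta$, uniformly in $t$. Hence the bound persists for small $\beta$.

The numbers $\beta=\lambda-1/\lambda$ with $\lambda>1$ rational are dense in $(0,1)$ and give rational Taylor coefficients. It remains to avoid the isolated zeros of finitely many derivatives of $\sqrt{t^2+4}$. ∎

Arrange the types in pairs $j+,j-$. There are $m$ *output pairs* $j=0,\dots,m-1$ and one *machine pair* for each $\omega\in\Omega$. For each pair put
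$$d_j=x_{j+}-x_{j-},\qquad t_j=x_{j+}x_{j-},\qquad s_j=x_{j+}+x_{j-}=\sqrt{d_j^2+4t_j}.$$
Fix a rational $\tau\in(0,\frac1{2n})$. Let $\Lambda$ be the affine space of vectors $d$ of the form
$$d_0=y_0,\qquad d_1=\dots=d_{m-1}=y_1,\qquad d_\omega=\tau(\beta+\omega\cdot\xi),$$
where $y\in\mathbb R^2$ and $\xi\in\mathbb R^{n_1}$. Let $A^*$ be the symmetric rational matrix whose mean fitness on the simplex is
$$\bar f=1-c\Big(2\tau^{-2}\sum_jt_j+\operatorname{dist}(d,\Lambda)^2\Big),$$
with Euclidean distance. Take $\mu$ rational and so small that $A^*$ has positive entries and $u\le1/2$.

Let $M$ be the set of states with $d\in\Lambda$ and all $t_j=\tau^2$. In the coordinates $(y,\xi)$ it is the smooth, strictly convex sphere
$$\sqrt{y_0^2+4\tau^2}+(m-1)\sqrt{y_1^2+4\tau^2}+S(\xi)=1,\qquad S(\xi)=\tau\sum_\omega\sigma(\omega\cdot\xi). \tag{5}$$
The origin lies strictly inside it. On $M$ we have $\bar f=1-u$.

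**Proposition 5.** *For the game $A^*$, the set $M$ consists of rest points. At each of them the Jacobian $J^*$ of $b$ vanishes on the tangent space of $M$ and is self-adjoint and negative definite on the normal space. For every neighborhood $U_1$ of $M$ and all games sufficiently close to $A^*$, the mass $\pi_N(U_1^c)$ is exponentially small.*

*Proof.* In the coordinates $(t,d)$, the potential (1) is concave and independent of $d_0$. It satisfies
$$\frac{\partial\Phi}{\partial t_j}=c\Big(\frac1{t_j}-\frac{1-u}{\bar f\,\tau^2}\Big).$$
Its maximum set is the affine space $\{t_j=\tau^2,\ d\in\Lambda\}$, and its Hessian is negative definite transversally to this space. The simplex is the hypersurface $\Sigma:=\sum_j\sqrt{d_j^2+4t_j}=1$, which meets that space transversally in $M$. This proves the first two assertions.

We claim that $\Phi$ has no other local maximum on the simplex. At a critical point, $d\Phi=\lambda\,d\Sigma$ for some $\lambda$.

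- If $\lambda=0$, the point lies in $M$ by concavity.
- If $\lambda<0$, then $\partial\Phi/\partial t_1<0$. Lowering $t_1$, and raising $|d_0|$ to keep $\Sigma=1$, increases $\Phi$.
- If $\lambda>0$, then all $t_j<2\tau^2$, because $\bar f\le1$ and $u\le1/2$. Let $d^0\in\Lambda$ be the point with $y=0$ and $\xi=0$. Then $\Sigma(t,d^0)\le3n\tau/2<1$. By convexity in $d$, the derivative of $\Sigma$ in the direction $d^0-d$ is negative. The derivative of $\Phi$ in that direction is nonnegative, which is a contradiction.

The critical set is semialgebraic, so there are finitely many critical values. From any point, follow the flow until it is very near a critical point. If that point is not in $M$, make a tiny jump to a place where $\Phi$ exceeds the critical value. After boundedly many jumps we are in the basin of $M$. Apply Lemma 1 with $\mathcal K$ the whole simplex. ∎

### 3.3. Selection along the Sphere

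Fitness is linear in $x$, but on $M$ the quantities $s_\omega=\tau\sigma(\omega\cdot\xi)$ are nonlinear in $\xi$. This lets us prescribe a finite Taylor expansion of the dynamics, in the spirit of jet realization [23].

The monomials of degree at most $2k$ are linearly independent as functions on $\Omega$. By Lemma 4, for every analytic germ $\phi(\xi)$ with rational Taylor coefficients there is therefore a rational linear combination $[\phi]$ of the $s_\omega$ with
$$[\phi]=\phi(\xi)+O(|\xi|^{2k+1})\quad\text{on }M.$$
We choose $[\phi]$ to depend linearly on the Taylor polynomial of degree $2k$. We also let $\ell$ be the linear combination of the $s_\omega$ that equals $\tau\sum_i\psi(\xi_i)$ on $M$ by the formula defining $\psi$. On $M$ it is comparable to $|\xi|^{2k}$.

The function $S$ is even, and its Hessian at $0$ is a positive multiple of the identity. So there are $\varsigma>0$ and a rational polynomial change of variables $v=\xi+O(|\xi|^3)$ near $0$ with
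$$S=S(0)+\varsigma|v|^2+O(|v|^{2k+2}). \tag{6}$$
Indeed, each unwanted homogeneous term can be written as $2\varsigma\,\xi\cdot\phi(\xi)$ and absorbed by adding $\phi$ to $v$. Write $v=(w,r,z)$ as before, and let $\Xi(\xi)$ be the field $P_e/(e+1)$ expressed in the coordinate $\xi$.

For small positive rationals $\delta$ and $\eta$, define $A_e$ by $A_ex=A^*x+g(x)$, where
$$g_{0\pm}=\delta\ell\pm\eta[r^{2k}],\qquad g_{j\pm}=\delta\ell\pm\eta[r^{2k-1}z_1]\quad(1\le j<m),$$
$$g_{\omega\pm}=\pm\eta\left[\frac{\omega\cdot\Xi}{\sigma(\omega\cdot\xi)}\right].$$
These matrices have the form $A+B/(e+1)$. The term $\delta\ell$ pushes the population toward the closed curve
$$Z=M\cap\{\xi=0\}.$$
The forms $g_{\omega\pm}$ run the machine, and the remaining terms move the population along $Z$.

**Proposition 6.** *Take $\delta$ sufficiently small and then $\eta$ sufficiently small, independently of $e$. Then $A_e$ has positive entries, $Z$ consists of rest points, and the $\pi_N$-mass outside any neighborhood of $Z$ is exponentially small. On some neighborhood $U$ of $Z$ there is a $C^3$ submersion $(v,\vartheta):U\to\mathbb R^{n_1}\times Z$, equal to $x\mapsto(0,x)$ on $Z$, such that along $b$*
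$$\dot v=\kappa P_e(v)+G,\qquad |G|\le C|v|^{2k+1},\qquad v\cdot G\le-C^{-1}|v|^{2k+2}, \tag{7}$$
$$\dot\vartheta=\eta\big(r^{2k}\nabla_Zy_0+(m-1)r^{2k-1}z_1\nabla_Zy_1\big)+O(|v|^{2k+1}). \tag{8}$$
*Here $\kappa=\eta/(e+1)$.*

*Proof.* We use Fenichel's theorem for a compact, normally attracting manifold of rest points [24]. Given any finite order of smoothness (we take $2k+5$), it provides a neighborhood $U_1$ of $M$ with the following properties for all games near $A^*$.

- There is a unique nearby invariant manifold $\{x+\nu(x):x\in M\}$, with $\nu(x)$ normal to $M$. It is asymptotically stable and attracts $\overline{U_1}$. The function $\nu$ is smooth to the given order, jointly in $x$ and the game, and vanishes for $A^*$.
- Projection along the stable fibers gives a submersion $\Theta$ from a neighborhood of $\overline{U_1}$ to $M$. It is smooth to the given order, continuous in the game, and satisfies $\Theta(x+\nu(x))=x$ and $D\Theta\,b=Y\circ\Theta$ for a vector field $Y$ on $M$.

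Invariance means that
$$b(x+\nu)=Y+D\nu\,Y. \tag{9}$$
Write $\|g\|$ for the size of the perturbation of the matrix. It is $O(\delta+\eta)$, uniformly in $e$.

*Step 1: the first-order field.* On $M$ we have $(A^*x)_i=1-c/x_i$. With $\bar g=x\cdot g$, this gives
$$b_i=\frac{(1-u)x_ig_i-(x_i-c)\bar g}{1-u+\bar g}. \tag{10}$$
Tangent vectors to $M$ satisfy $\sum dx_i=\sum dx_i/x_i=0$. So the tangential part of $b$ is
$$b^\parallel=\frac{1-u}{1-u+\bar g}\,Y^0,$$
where $Y^0$ is the vector field on $M$ dual to the form $\sum g_i\,dx_i$. By (9), $Y-Y^0=O(\|g\|^2)$ in $C^{2k+1}$.

On $M$ we have $dx_{j\pm}=\pm x_{j\pm}\,dd_j/s_j$, so the metric is $\sum_j(dd_j)^2/s_j$. Near $Z$ use coordinates $(v,\vartheta)$ on $M$, where $\vartheta$ is the point of $Z$ with the same direction of $y$. Along $Z$, the $v$-directions are orthogonal to $Z$ and are annihilated by $dy$.

By (6) and Proposition 3, $dS(\Xi)=O(|v|^{2k+1})$. Hence the machine forms produce in (10), up to $O(|v|^{2k+1})$, the tangent field $\tilde P$ with $\dot v=\kappa P_e(v)$ and $\dot\vartheta=0$. In particular $\bar g=O(|v|^{2k})$, and
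$$Y^0=\tilde P-\delta\ell\nabla S+\eta\big(r^{2k}\nabla y_0+(m-1)r^{2k-1}z_1\nabla y_1\big)+O(\eta|v|^{2k+1}). \tag{11}$$

*Step 2: $Y-Y^0$ vanishes to order $2k+1$ on $Z$.* By Step 1, on $M$ we have $b=O(|v|^2)$, and the normal part satisfies $b^\perp=O(|v|^{2k})$. For small $\|g\|$, equation (9) and the invertibility of $J^*$ on the normal space give
$$|Y|\le C(|b|+|\nu|),\qquad |\nu|\le C(|b^\perp|+|D\nu|\,|b|).$$
So $\nu=O(|v|^2)$. Moreover, $\nu=O(|v|^j)$ implies $\nu=O(|v|^{\min(j+1,2k)})$. Thus $\nu=O(|v|^{2k})$, and (9) becomes
$$Y-b^\parallel=b^\perp+J\nu+O(|v|^{2k+1}), \tag{12}$$
where $J$ is the Jacobian of $b$ at $\vartheta\in Z$.

Call a vector *synchronous* if its coordinates $\omega+$ and $\omega-$ do not depend on $\omega$. Points of $Z$ are synchronous. Since $\sum_\omega\omega=0$, the flow of $A^*$ preserves synchronous states. So $J^*$, its normal projection and its normal inverse preserve synchronous vectors.

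The forms $g_i$ are combinations of the $s_\omega$ that vanish on $Z$, so their coefficients sum to zero. They therefore vanish on all synchronous states. It follows that $J=J^*$ on synchronous vectors.

By (10), $b$ is the sum of a tangent vector, a synchronous vector of size $O(|v|^{2k})$, and an error $O(|v|^{2k+1})$. Hence there is a synchronous normal vector $\nu^*$ at $\vartheta$ with
$$J\nu^*=J^*\nu^*=-b^\perp+O(|v|^{2k+1}).$$
Substitute this in (12). The normal component gives $\nu-\nu^*=O(|v|^{2k+1})$. The tangential component then gives $Y-b^\parallel=O(|v|^{2k+1})$. Also $b^\parallel-Y^0=O(|v|^{2k+2})$.

Together with the $C^{2k+1}$ bound of Step 1, Taylor's theorem yields
$$Y-Y^0=O(\|g\|^2|v|^{2k+1}). \tag{13}$$

Now compose $(v,\vartheta)$ with $\Theta$. The $v$-components of $\nabla y_0$ and $\nabla y_1$ are $O(|v|)$, and so is $\nabla S$. By (6), the derivative of $|v|^2$ along $-\ell\nabla S$ is at most $-|v|^{2k+2}/C$. Thus (11) and (13) give (7) and (8) on a fixed neighborhood of $Z$, provided that $\delta$ and $\eta/\delta$ are small. The same holds for $\eta=0$. Since $P_e$ conserves $|v|^2$, the curve $Z$ is asymptotically stable.

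*Step 3: concentration.* First let $\eta=0$, so that $Y^0=-\delta\ell\nabla S$. By (5), the critical set of $S$ on $M$ is $Z\cup Z'$, where $Z'=M\cap\{y=0\}$. Near $Z'$, $|\nabla S|$ is comparable to $|y|$.

The game is symmetric under exchanging $+$ and $-$ in all output pairs. So $dS(Y-Y^0)$ is even in $y$. It vanishes on $Z'$, and is therefore $O(\delta^2|y|^2)$ near $Z'$. Together with (13), this shows that for small $\delta$ the function $S$ strictly decreases along $Y$ everywhere outside $Z\cup Z'$. Fix such a $\delta$.

Every point of $\overline{U_1}$ outside the nowhere dense set $\Theta^{-1}(Z')$ is then attracted to $Z$. Choose a neighborhood $U$ of $Z$ whose closure lies in the basin of $Z$ for all small $\eta$, as (7) allows. By Lemma 1, $\pi_N(\overline{U_1}\setminus U)$ is exponentially small for all small $\eta$, and the allowed range of $\eta$ does not depend on $e$. Proposition 5 bounds the mass outside $U_1$. A last application of Lemma 1, to the game $A_e$ and $\mathcal K=\overline U$, replaces $U$ by any neighborhood of $Z$. ∎

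### 3.4. Drift Sets the Length of the Computation

Fix an admissible $e$ and let the process be stationary. Put
$$\rho=N^{-1/(2k+2)},\qquad Q_N=q_{\lfloor(\log_2N)/(k+1)\rfloor}.$$
We follow the process in the coordinates $(v,\vartheta)$. Projecting along stable fibers in this way removes the fast fluctuations, as in [25]. After shrinking $U$, extend the coordinates to $C^3$ functions on the simplex, regarding $\vartheta$ as a vector in $\mathbb R^n$. The states outside $U$ contribute exponentially small errors, which we omit.

The one-step increment satisfies $|\Delta v|\le C/N$. On $U$, every move has probability bounded below and $v$ is a submersion. So each coordinate satisfies $\mathbb E[(\Delta v_i)^2\mid x]\ge1/(CN^2)$. Stationarity and Taylor's formula give, for the test functions $\phi$ used below,
$$0=\mathbb E\big[\nabla\phi\cdot(\kappa P_e+G+O(1/N))\big]+N\,\mathbb E\int_0^1(1-t)\,\nabla^2\phi(v+t\Delta v)[\Delta v,\Delta v]\,dt. \tag{14}$$

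**Lemma 7.** *We have $\mathbb E|v|^{2k+2}\le C\rho^{2k+2}$. For fixed $\lambda>0$ and large $N$,*
$$\mathbb P(|w|\le\lambda\rho)+\mathbb P(\sqrt\epsilon\le\lambda\rho)\le C\lambda,$$
*with $C$ independent of $\lambda$. Finally, $\mathbb P(|r|\le\rho^{63})\to0$.*

*Proof.* The first bound is (14) with $\phi=|v|^2$, together with (7). It implies
$$\mathbb E|G|\le C\rho^{2k+1}=C/(N\rho).$$

Next take $\phi=(|w|^2+\lambda^2\rho^2)^{1/2}$. This function is convex, conserved by $P_e$, and has gradient of norm at most one. Its Hessian in $w$ is at least $1/(C\lambda\rho)$ on $|w|\le2\lambda\rho$. So (14) gives
$$\frac{\mathbb P(|w|\le\lambda\rho)}{N\lambda\rho}\le\frac{C}{N\rho}.$$
The same argument applies with $(r,z)$ in place of $w$.

For the last assertion take $\phi=\phi_1(r)\phi_2(\epsilon/\rho^3)$. Here $\phi_2$ is a smooth cutoff that increases from $0$ on $[0,\frac12]$ to $1$ on $[1,\infty)$. The function $\phi_1$ is even and $C^2$, with $\phi_1(0)=0$, and is chosen so that:

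- $0\le\phi_1'\le1$ on $[0,\infty)$, and $\phi_1'=0$ beyond $\rho^{61}$;
- $\phi_1''=\frac12\rho^{-62}$ on $[0,\rho^{62}]$, and $\phi_1''\ge-C\rho^{-61}$ everywhere.

Then $\nabla\phi$ is bounded and $\nabla^2\phi\ge-C\rho^{-61}$. Wherever $\phi_1'\phi_2\ne0$ we have $|r|\le\epsilon^{20}$. So Proposition 3 gives $\nabla\phi\cdot P_e\ge0$, except where $\epsilon$ exceeds a fixed constant. That event has probability $O(1/N)$. Hence (14) gives
$$\frac{\rho^{-62}}{N}\,\mathbb P(|r|\le\rho^{63},\ \epsilon\ge2\rho^3)\le\frac CN\big(\rho^{-61}+\rho^{-1}\big).$$
Since $\mathbb P(\epsilon<2\rho^3)\to0$, the assertion follows. ∎

Thus $|w|$ and $\sqrt\epsilon$ are of order $\rho$. The number $1/\epsilon$, which is the length of a run of the machine, is of order $N^{1/(k+1)}$.

**Proposition 8.** *Under $\pi_N$, $z/r-(Q_N,0,\dots,0)\to0$ in probability.*

*Proof.* Let $v_t$ be the value of $v$ after $\lfloor Nt\rfloor$ steps, and let $T=N^{1/10}$. Put
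$$\tilde v_t=v_0+\kappa\int_0^tP_e(v_s)\,ds .$$
Up to rounding, $v_t-\tilde v_t$ is the sum of a martingale and the integral of $G+O(1/N)$. By Doob's inequality and stationarity,
$$\mathbb E\sup_{t\le T}|v_t-\tilde v_t|\le C\Big(\sqrt{T/N}+\frac{T}{N\rho}\Big)=o(N^{-2/5}).$$
So with probability tending to one, the two curves stay within $N^{-2/5}$ of each other, and
$$|\dot{\tilde v}-\kappa P_e(\tilde v)|\le CN^{-2/5}.$$

By Lemma 7, with probability tending to one the initial state also satisfies
$$\rho^3\le\epsilon_0\le\rho^{3/2}\le|w_0|\le1,\qquad |r_0|\ge\rho^{63}.$$
Since $k=30a$, this gives $\epsilon_0^a\ge N^{-1/20}$. The curve $\tilde v$, in the time $\kappa t$, therefore meets all the hypotheses of assertion 3 of Proposition 3.

By Lemma 7 again, $\log_2(1/\epsilon_0)-(\log_2N)/(k+1)$ is bounded in probability. Since $q_{i+1}-q_i\to0$, the claim holds for $\tilde v_T$. We have $|\tilde r_T|\ge\epsilon_0^{64}\ge N^{-1/20}$, so the claim also holds for $v_T$. The state at time $T$ has distribution $\pi_N$. ∎

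### 3.5. The Stationary Distribution and the Entropy Rate

For $q\in[0,1]$, the function $y_0+(m-1)qy_1$ has exactly two critical points on the strictly convex curve $Z$. They are the solutions of
$$y_1/s_1=q\,y_0/s_0 .$$
Call them $x^+(q)$ and $x^-(q)$, with $y_0>0$ at $x^+(q)$. They depend continuously on $q$, and they differ by exchanging $+$ and $-$ in the output pairs. Put
$$\mathcal H(q)=h(x^+(q))=h(x^-(q)).$$

**Theorem 2.** *Let $A_e$ be the games of Proposition 6, with $e$ admissible. Under $\pi_N$, the distance from the population state to $\{x^+(Q_N),x^-(Q_N)\}$ tends to zero in probability. Consequently*
$$H_N=\mathcal H(Q_N)+o(1).$$

*Proof.* Let $\phi_N=y_0+(m-1)Q_Ny_1$ on $Z$. Apply stationarity to $\phi_N(\vartheta)$. By (8) and Lemma 7,
$$\mathbb E\big[r^{2k}|\nabla_Z\phi_N(\vartheta)|^2\big]\le C\,\mathbb E\big[|r|^{2k-1}|z_1-Q_Nr|\big]+C\rho^{2k+1}.$$
Divide by $\rho^{2k}$. The variables $|v/\rho|^{2k}$ are uniformly integrable by Lemma 7, so the right side tends to zero by Proposition 8.

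Since $r^2=\epsilon/(1+|z/r|^2)$, the same two results show that $\rho/|r|$ is bounded in probability. Hence $\nabla_Z\phi_N(\vartheta)\to0$ in probability. By compactness of $Z\times[0,1]$, the point $\vartheta$ approaches $\{x^\pm(Q_N)\}$.

The state itself approaches $\vartheta$, because $\pi_N$ concentrates on $Z$. Finally, the transition entropy is continuous and equals $h$ on $Z$. ∎

*Proof of Theorem 1.* As $q$ goes from $0$ to $1$, the quantity $s=s_1$ at $x^+(q)$ increases from $2\tau$ to $(1-S(0))/m$. Regard $h(x^+)$ as a function of $s$, and let $\tau\to0$. The machine types have frequencies $O(\tau)$ that do not depend on $s$, and $x_{j-}=\tau^2/x_{j+}$. So this function converges, in $C^1$ on compact subsets of $(0,1/m)$, to
$$h(1-(m-1)s,s,\dots,s),$$
with $m-1$ entries equal to $s$. By (2), the limit has positive derivative. It increases from $0$ to $\frac{2m-1}{m}\log m$.

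We may therefore fix $\tau$, and an interval with rational endpoints on which $\mathcal H$ is strictly increasing, such that the image of the interval contains $I$. The function $\mathcal H$ is computable and does not depend on $\mu$. For any sufficiently small rational $\mu$, choose $\delta$ and $\eta$ by Proposition 6.

Given a program for $\alpha_j$, write a program $e$ that finds rationals $\gamma_j$ in this interval with $|\mathcal H(\gamma_j)-\alpha_j|<1/j$. By Lemma 2, the sequence $Q_N$ has the same lower and upper limits as $\gamma_j$. Theorem 2 and the monotonicity of $\mathcal H$ finish the proof. ∎

## 4. Examples and Applications

### 4.1. Application: The Possible Limits

**Corollary 9.** *Consider Moran processes with any number of types, a positive integer game matrix, and a rational mutation probability $\mu\in(0,\frac{n-1}{n})$.*

1. *A real number equals $\lim_N H_N$ for one of these processes if and only if it is positive and limit-computable.*
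2. *The possible pairs $(\liminf H_N,\limsup H_N)$ are exactly the pairs of lower and upper limits of computable rational sequences that are bounded away from zero and infinity.*

*Proof.* For such a process, $\pi_N$ is the solution of a rational linear system. So $H_N$ can be computed to within $1/N$. It lies between the minimum and maximum of the transition entropy, which are positive and finite. This proves necessity.

For sufficiency, apply Theorem 1 with $m$ large, discarding finitely many terms of the sequence if needed. Then clear denominators. ∎

For example, the number $1+\sum 4^{-j}$, summed over the programs $j$ that halt, is the large population entropy rate of an integer game. No algorithm approximates it to arbitrary prescribed accuracy.

### 4.2. Application: Chaotic Dependence on Population Size

**Corollary 10.** *For every $\varepsilon>0$ there are $n$, a rational $\mu>0$ and a positive integer game matrix such that*
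$$\liminf_{N\to\infty}H_N<\varepsilon,\qquad \limsup_{N\to\infty}H_N>(1-\varepsilon)\frac{2n-1}{n}\log n .$$
*The game can be chosen so that the stationary distributions $\pi_N$ have no weak limit.*

*Proof.* With $n=2m+n_0$, the ratio of $\frac{2m-1}{m}\log m$ to $\frac{2n-1}{n}\log n$ tends to one as $m\to\infty$. In Theorem 1, take $m$ large and let $\alpha_j$ alternate between two rationals close to the ends of the allowed interval. Weak convergence of $\pi_N$ would force $H_N$ to converge. ∎

If no frequency exceeds $1-\lambda$, then $h(x)\ge2\sum x_i(1-x_i)^2\ge2\lambda^2$. So by Theorem 2, at the sizes where $H_N$ is small, one type makes up nearly the whole population. At infinitely many other sizes, the same game with the same mutation probability is nearly as diverse as the bound of [1] permits.

### 4.3. Application: Fixation or Coexistence

The *stationary abundance* of a set of types is its expected total frequency under $\pi_N$.

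**Corollary 11.** *For every $\varepsilon\in(0,\frac12)$ there are a fixed $n$ and a fixed rational $\mu>0$ such that no algorithm, given a positive integer $n\times n$ game, distinguishes the following two cases, even with the promise that one of them holds:*

1. *$H_N$ converges to a limit below $\varepsilon$, and the stationary abundance of the first two types converges to a limit above $1-\varepsilon$.*
2. *$H_N$ converges to a limit above $1/\varepsilon$, and the stationary abundance of the first two types converges to a limit below $\varepsilon$.*

*For the same $n$ and $\mu$, it is undecidable whether $H_N$ converges.*

*Proof.* Let the first two types be $0+$ and $0-$. As $\tau\to0$, we have $\mathcal H(0)\to0$ and $\mathcal H(1)\to\frac{2m-1}{m}\log m$. The total frequency $s_0$ at $x^\pm(0)$ tends to $1$, while at $x^\pm(1)$ it is less than $1/m$. Fix $m$ large and then $\tau$ small.

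Given a program, let $\gamma_j=1$ if it halts within $j$ steps, and $\gamma_j=0$ otherwise. By Theorem 2, the corresponding game is in case 2 if the program halts, and in case 1 if it does not. For the last assertion, let $\gamma_j$ alternate between $0$ and $1$ once the program has halted. ∎

## 5. Discussion

The lack of a formula for the stationary distribution of the multi-type Moran process turns out to reflect more than irreversibility. At each finite size the distribution is computable by linear algebra. Yet there is no effective general description of its large population behavior, and sometimes there is no limit to describe. No algorithm can say, for a general game, how large a population must be before its entropy rate is close to the limit.

The replicator–mutator equation gives little warning of this. In our games the stationary distribution concentrates on a curve of ordinary rest points, each with a well-defined transition entropy. The choice among them is made by fluctuations whose amplitude vanishes as the population grows. Entropy rates and abundances of these games are thus properties of the game and the population size together.

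The construction has limits. The constant $n_0$ is enormous, as are the population sizes at which the asymptotics take hold. The games are degenerate by design, and we make no claim about generic games or about small perturbations of ours. We do not know the least number of types for which $H_N$ can fail to converge. The proof also uses fitness proportionate selection with a fixed mutation probability. The corresponding questions for Fermi selection, and for the scaling $N\mu=\text{constant}$ studied in [1], are not settled here.
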